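# Nearly-Linear Time Optimal Transport Between Gaussians

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given two data matrices, we estimate the 2-Wasserstein distance between the Gaussians fitted to them, within a factor $1\pm\varepsilon$, from $\widetilde O(1/\varepsilon)$ ridge regressions and matrix-vector products. We prove that $\Omega(1/\varepsilon)$ are necessary. The same number suffices to move a given point along a $(1+\varepsilon)$-optimal transport. If the allowed error in the squared distance is $\varepsilon$ times the total variance, both tasks take nearly input-sparsity time, whatever the rank, conditioning and sparsity pattern. Earlier methods need matrix multiplication or polynomially many passes over the data.

Our main tool is a damped polar decomposition of a product of two matrices. The damping makes the product accessible to ridge regression, and changes the transport cost very little.

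## 1 Introduction

Machine learning often compares two datasets through their first two moments. Let $X,Y\in\mathbb R^{n\times d}$ be centered data matrices, scaled so that the covariances are $\Sigma_X=X^\top X$ and $\Sigma_Y=Y^\top Y$. Let $\tau=\|X\|_F^2+\|Y\|_F^2$ be the total variance. The squared Wasserstein distance $W^2$ is the least value of $\mathbb E\|x-y\|^2$ over all couplings of $x\sim\mathcal N(0,\Sigma_X)$ and $y\sim\mathcal N(0,\Sigma_Y)$. With $\|\cdot\|_*$ the nuclear norm, it satisfies [3, 9]

$$W^2=\tau-2\operatorname{tr}\big(\Sigma_X^{1/2}\Sigma_Y\Sigma_X^{1/2}\big)^{1/2}=\tau-2\|XY^\top\|_*=\min_{Q\text{ orthogonal}}\|X-QY\|_F^2 .\tag{1.1}$$

We study two tasks.

> DISTANCE: estimate $W^2$.
>
> TRANSPORT: given $x$, produce its partner $y$ under a near-optimal coupling.

Adding the squared distance between the means to $W^2$ gives the Fréchet inception distance used to evaluate generative models [16]. The last expression in (1.1) is the Procrustes distance used to compare learned representations [15]. The transport is used in domain adaptation [10].

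The usual algorithms multiply and decompose matrices. For $n=d$ they take time about $d^\omega$, where $\omega$ is the matrix multiplication exponent, although the input has size $O(d^2)$. To our knowledge, it was open whether either task can be solved in nearly-linear time, even with additive error $0.01\tau$.

### 1.1 Comparing Gaussians Without Their Covariances

Formula (1.1) suggests using a fast algorithm for the nuclear norm. Dereziński and Sidford [8] gave one that runs in nearly-linear time on a dense matrix. It takes the matrix as an explicit input, however, and writing down $XY^\top$ is itself a matrix multiplication. A method of Musco *et al.* [20, Section 1.3] needs only matrix-vector products and so applies to $XY^\top$, but it makes about $\sqrt d$ of them.

We reduce both tasks to

$$\boxed{\widetilde O(1/\varepsilon)\text{ ridge regressions on }X,\text{ on }Y,\text{ and on the pooled data,}}$$

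plus as many matrix-vector products. The table gives the resulting times for dense inputs with $n=d$. Here $\kappa=\sqrt\tau/W$.

| Method | Error in $W^2$ | Time, up to logarithms |
|---|---|---|
| Matrix decompositions | negligible | $d^\omega$ |
| [20], using matrix-vector products | $\varepsilon\tau$ | $d^{2.5}\operatorname{poly}(1/\varepsilon)$ |
| [8], after forming $XY^\top$ | $\varepsilon\tau$ | $d^\omega+d^2\operatorname{poly}(1/\varepsilon)$ |
| This paper | $\varepsilon\tau$ | $d^2/\varepsilon$ |
| This paper | $\varepsilon W^2$ | $\kappa d^2/\varepsilon$ |

*Remark* 1.1. Some dependence on conditioning is to be expected in the last row. If $\Sigma_X$ is invertible and $\Sigma_Y=\Sigma_X+\eta I$, then $4W^2/\eta^2\to\operatorname{tr}\Sigma_X^{-1}$ as $\eta\to0$. A multiplicative estimate of $W^2$ therefore estimates the trace of an arbitrary inverse covariance. The *number* of ridge regressions we use depends only polylogarithmically on $\kappa$.

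### 1.2 From Transport to Skew-Symmetric Systems

Write $x=X^\top g$ and $y=Y^\top h$, where $g$ and $h$ are standard Gaussian. An optimal coupling matches the coordinate of $g$ along each left singular vector of $XY^\top$ with the coordinate of $h$ along the corresponding right singular vector. The skew-symmetric matrix

$$K=\begin{pmatrix}0&XY^\top\\-YX^\top&0\end{pmatrix}$$

generates a rotation in the plane of each such pair, with speed equal to the singular value. We want a quarter turn in all these planes at once. A product of polylogarithmically many Cayley transforms $(tI\mp K)(tI\pm K)^{-1}$ achieves this to high accuracy.

**Main Challenges.**

- SOLVABILITY. Inverting $tI+K$ amounts to ridge regression with design matrix $XY^\top$. Fast stochastic solvers need the rows of this matrix, and we do not have them.
- CANCELLATION. For similar datasets, $W^2$ is a small difference of two large numbers. For a multiplicative guarantee, all errors must scale with $W^2$ rather than $\tau$.
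- VARIANCE. Averaging $\|x-y\|^2$ over coupled pairs takes $1/\varepsilon^2$ samples.

### 1.3 Our Results and Main Ideas

We replace $K$ by $K+\delta\Gamma$, where $\Gamma$ is a positive semidefinite *damping* matrix. Each Cayley transform becomes a contraction, and adding the right noise keeps the marginals exact. The transport cost grows by at most $\widetilde O(\delta)\operatorname{tr}\Gamma$. We then look for a $\Gamma$ of small trace that makes the damped systems solvable in $\widetilde O(1/\delta)$ steps.

For additive error, the Gram matrices of the two datasets plus their diagonals will do. With $N$ the input size, this gives time $\widetilde O(N/\varepsilon)$ per transported point and $\widetilde O(N/\varepsilon+(n+d)/\varepsilon^2)$ for the distance (Theorem 6.2).

For multiplicative error, we first replace $X$ and $Y$ by other factors of the same covariances that lie within $O(W)$ of each other. We then damp only their *difference*. The part of $K$ on which the factors agree needs no damping, because ridge regression on the pooled data preconditions it (Theorem 6.1).

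To control the variance, we telescope over $\delta=1,\frac12,\frac14,\dots$. The correction at level $\delta$ has nuclear norm proportional to $\delta$. It therefore needs $\widetilde O(\delta/\varepsilon)$ probe vectors, each costing $\widetilde O(1/\delta)$ calls. The total of $\widetilde O(1/\varepsilon)$ calls is optimal up to logarithms (Theorem 7.1).

### 1.4 Related Work

The closest results are the nuclear norm algorithms [8, 20] discussed above. Mathiasen and Hvilshøj [18] speed up the Fréchet inception distance when one sample is much smaller than $d$. The inequality of Araki and Yamagami [2] shows that $\|\Sigma_X^{1/2}-\Sigma_Y^{1/2}\|_F^2$ lies between $W^2$ and $2W^2$. A factor of two is thus available from functions of each covariance separately. Our contribution is to reach $1+\varepsilon$.

Frostig *et al.* [11] and Allen-Zhu and Li [1] reduce spectral projection of one matrix to ridge regression. We use the stability theorem of [1] for Chebyshev sums.

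Several other ingredients are known. Rational approximations to the polar factor are studied in [21]. Two all-pass filters with a constant phase difference appear in [7]. Gaussian-preserving Crank–Nicolson steps are used in [6], and preconditioning by the symmetric part goes back to [5]. Our estimator combines Hutch++ [19] with multilevel Monte Carlo [12], which was applied to traces in [14]. Our lower bound conditions on a rotation-invariant ensemble, as in [4].

**Roadmap.**

- Section 2 fixes the model and collects standard tools.
- Section 3 defines approximate transports and dampings.
- Section 4 turns a damping into a near-optimal coupling.
- Section 5 constructs two dampings.
- Section 6 gives the algorithms and main theorems.
- Section 7 gives the lower bound.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|v\|_P^2=v^\top Pv$. Datasets of different sizes are padded with zero rows. Let $N=\operatorname{nnz}(X)+\operatorname{nnz}(Y)+n+d$. We count real arithmetic operations and Gaussian samples. We assume that $\tau$ is known, and scale to $\tau=1$ in all lemmas and proofs.

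Fix $\varepsilon\in(0,\frac12]$ and $\lambda\in(0,1]$, and put $\Phi=2nd/(\varepsilon\lambda)$. A quantity is *polynomial* if it is at most $\Phi^{O(1)}$. It is *negligible* if it can be made at most $\Phi^{-c}$ for any chosen constant $c$. "With high probability" means with negligible failure probability, and $\widetilde O$ hides powers of $\log\Phi$.

### 2.1 Ridge Regression and Cost

We measure work in *units*, in one of two models.

- In the **black-box model**, a unit is one ridge call, one product of $X,Y,X^\top$ or $Y^\top$ with a vector, or $O(n+d)$ operations. A ridge call returns $(\Sigma+\mu I)^{-1}u$, for a chosen $\Sigma\in\{\Sigma_X,\Sigma_Y,\Sigma_X+\Sigma_Y\}$ and $\mu\ge\lambda$, with error a negligible multiple of $\|u\|$.
- In the **explicit model**, the entries of $X$ and $Y$ are given, and a unit is $O(N)$ operations in expectation.

**Definition 2.1.** *A matrix $M$ of polynomial norm has* cost $T$ *if, for any given $u$, $\widetilde O(T)$ units suffice to compute $Mu$ with high probability, up to a negligible multiple of $\|u\|$.*

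By the triangle inequality, costs add under sums of $\widetilde O(1)$ matrices, products of $O(1)$ matrices, and products of $\widetilde O(1)$ contractions. We nest these rules and the lemmas below only to constant depth, so inverse-polynomial accuracy suffices in every call. The four lemmas of this section are standard, and are proved in Appendix A.

**Lemma 2.2** (coordinate descent [17]). *Let $P=Z^\top Z+\Lambda$, where $Z$ has columns $z_i$ and $\Lambda$ is positive diagonal. Suppose $\|P\|$ and $\|\Lambda^{-1}\|$ are polynomial. Then $P^{-1}$ can be applied, in the sense of Definition 2.1, in expected time*
$$\widetilde O\Big(\sum_i \frac{P_{ii}}{\Lambda_{ii}}\,(\operatorname{nnz}(z_i)+1)\Big).$$

### 2.2 Chebyshev Inversion and Quadrature

**Lemma 2.3.** *Let $P\succ0$ and let $0<a\le b$ be known, with $\|P\|,\|P^{-1}\|,b,1/a$ polynomial. Suppose $P^{-1}$ has cost 1.*

1. *If $S$ has cost 1 and $aP\preceq S\preceq bP$, then $S^{-1}$ has cost $\sqrt{b/a}$.*
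2. *If $G$ and $G^\top$ have cost 1, and the singular values of $P^{-1/2}GP^{-1/2}$ lie in $[a,b]$, then $G^{-1}$ has cost $b/a$.*

**Lemma 2.4** (trapezoidal rule, cf. [22]). *Let $0<a<b$ and $L\ge1$. Put $r=\lceil L\ln(b/a)+2L^2\rceil+1$ and $\nu_k=ae^{-L+(k-1)/L}$. Then for all $\sigma\in[a,b]$,*
$$\Big|\frac1{\pi L}\sum_{k=1}^r\frac{2\sigma\nu_k}{\sigma^2+\nu_k^2}-1\Big|\le3e^{-L}.$$

### 2.3 Trace Estimation

**Lemma 2.5** (Hutch++ [19]). *Let $M$ be a square matrix of order $O(n+d)$ and cost $T$, and let $k\ge1$ be an integer. With high probability, $\operatorname{tr}M$ can be estimated within $O(\|M\|_*/k)$ plus a negligible term, using $\widetilde O(kT)$ units and $\widetilde O((n+d)k^2)$ further operations.*

## 3 Approximate Transport and Damping

### 3.1 Our Definitions

**Definition 3.1.** *An $\eta$-estimate is a number within $\eta$ of $W^2$. An $\eta$-transport is a random map $x\mapsto y=T_1x+T_2\xi$, with $\xi$ an independent standard Gaussian vector, such that $x\sim\mathcal N(0,\Sigma_X)$ implies*
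$$y\sim\mathcal N(0,\Sigma_Y)\qquad\text{and}\qquad\mathbb E\|x-y\|^2\le W^2+\eta .$$
*Its computational cost is the cost of the matrix $(T_1\ T_2)$.*

Randomness is needed because $\Sigma_Y$ may have larger rank than $\Sigma_X$. The guarantee depends only on second moments. For any input with second moment $\Sigma_X$, the output has second moment $\Sigma_Y$ and the same expected squared displacement.

**Definition 3.2.** *Let $\beta\ge\lambda$. A $\beta$-damping consists of $\bar X,\bar Y\in\mathbb R^{p\times d}$ with $p\le n+d$, and $\Gamma=FF^\top\in\mathbb R^{2p\times2p}$, with the following properties. Put*
$$C=\bar X\bar Y^\top,\qquad K=\begin{pmatrix}0&C\\-C^\top&0\end{pmatrix},$$
*and let $\Pi_K$ be the orthogonal projector onto the range of $K$.*

1. *$\bar X^\top\bar X=\Sigma_X$ and $\bar Y^\top\bar Y=\Sigma_Y$.*
2. *$\bar X,\bar Y,F$ and their transposes have cost 1.*
3. *$\|\Pi_K\Gamma\|_*\le\beta$.*
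4. *$(tI+\delta\Gamma\pm K)^{-1}$ has cost $1/\delta$ whenever $t>0$, $\delta\in(0,1]$, and $t,1/t,1/\delta$ are polynomial.*

From now on $K$ denotes this matrix. By (1.1) and property 1, $W^2=1-2\|C\|_*$. Our algorithms do not need to know $\beta$.

### 3.2 Reduction from Transport to Coupling

Section 4 couples $y$ with $\bar X^\top g$ for a standard Gaussian $g$. To transport a given $x$, we first sample a suitable $g$ from it.

**Lemma 3.3** (lifting). *Fix a damping. Let $\Lambda$ be a known positive diagonal matrix, with $\|\Lambda\|$ and $\|\Lambda^{-1}\|$ polynomial, such that $(\Sigma_X+\Lambda)^{-1}$ has cost 1. There is a linear map of cost $1/\varepsilon$ that turns $x\sim\mathcal N(0,\Sigma_X)$ and independent Gaussian noise into $g\sim\mathcal N(0,I_p)$ with*
$$\mathbb E\|x-\bar X^\top g\|^2\le4\varepsilon^2\operatorname{tr}\Lambda .$$

The proof is in Appendix B.

## 4 Our Damped Quarter Turn

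Fix a $\beta$-damping. Take the nodes $\nu_1,\dots,\nu_r$ of Lemma 2.4 with $L=\ln\Phi$, $a=1/(d\Phi)$ and $b=1$. Then $r=O(\log^2\Phi)$. Define scales and signs by
$$(t_{2k-1},s_{2k-1})=(\nu_k,+1),\qquad(t_{2k},s_{2k})=(\nu_ke^{1/(2L)},-1).$$
For $\delta\in[0,1]$, put
$$G_j=t_jI+\delta\Gamma+s_jK,\qquad V_j=2t_jG_j^{-1}-I,\qquad U_\delta=V_{2r}\cdots V_1 .$$

Starting from $z_0\sim\mathcal N(0,I_{2p})$, run the recurrence
$$z_j=V_jz_{j-1}+2\sqrt{t_j\delta}\;G_j^{-1}F\xi_j,\qquad j=1,\dots,2r,\tag{4.1}$$
with independent standard Gaussian vectors $\xi_j$. Let $g$ be the first half of $z_0$ and $h$ the second half of $z_{2r}$. Define
$$c_\delta=\mathbb E\|\bar X^\top g-\bar Y^\top h\|^2 .$$
Let $\Pi_1$ be the projector onto the first $p$ coordinates.

**Theorem 4.1.** *For every $\delta\in[0,1]$:*

1. *Each $V_j$ is a contraction, $z_{2r}\sim\mathcal N(0,I)$, and $c_\delta=1-2\operatorname{tr}(\Pi_1KU_\delta)$.*
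2. *$\|K(U_\delta-U_0)\|_*\le4r\delta\beta$.*
3. *$W^2\le c_\delta\le W^2+7\varepsilon\beta+8r\delta\beta$.*

*Proof.* **Part 1.** Since $V_j=G_j^{-1}(2t_jI-G_j)$ and $G_j+G_j^\top=2t_jI+2\delta\Gamma$,
$$I-V_jV_j^\top=G_j^{-1}\big(2t_j(G_j+G_j^\top)-4t_j^2I\big)G_j^{-\top}=4t_j\delta\,G_j^{-1}\Gamma G_j^{-\top}.$$
The right side is the covariance of the noise in (4.1). So $V_j$ is a contraction and each step preserves $\mathcal N(0,I)$.

Also $\mathbb E[z_{2r}z_0^\top]=U_\delta$, so $\mathbb E[hg^\top]$ is the lower-left block $(U_\delta)_{21}$. Hence $\mathbb E[g^\top Ch]=\operatorname{tr}(C(U_\delta)_{21})=\operatorname{tr}(\Pi_1KU_\delta)$, which gives the formula for $c_\delta$.

**Part 2.** Let $V_j^\circ$ denote $V_j$ at $\delta=0$. It is orthogonal and commutes with $K$. We have
$$U_\delta-U_0=\sum_{j=1}^{2r}V_{2r}^\circ\cdots V_{j+1}^\circ\,(V_j-V_j^\circ)\,V_{j-1}\cdots V_1,$$
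$$K(V_j-V_j^\circ)=-2\delta\cdot K(t_jI+s_jK)^{-1}\cdot\Pi_K\Gamma\cdot t_jG_j^{-1}.$$
The matrix $K(t_jI+s_jK)^{-1}$ has norm at most 1 because $K$ is skew-symmetric. So does $t_jG_j^{-1}$, because $\langle z,G_jz\rangle\ge t_j\|z\|^2$. After moving $K$ past the undamped factors, each of the $2r$ terms has nuclear norm at most $2\delta\beta$.

**Part 3.** The lower bound holds because $(\bar X^\top g,\bar Y^\top h)$ is a coupling.

For the upper bound, let $(\sigma,u,v)$ be a singular triple of $C$. On the plane spanned by $(u,0)$ and $(0,v)$, the matrix $K$ acts as $\sigma\mathbf j$, where $\mathbf j=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. There $U_0$ acts as $\exp(-\theta(\sigma)\mathbf j)$, where
$$\theta(\sigma)=\sum_{j=1}^{2r}2s_j\arctan\frac\sigma{t_j}=\int_0^{1/(2L)}\sum_{k=1}^r\frac{2(\sigma e^{-w})\nu_k}{(\sigma e^{-w})^2+\nu_k^2}\,dw .$$
Therefore $\operatorname{tr}(\Pi_1KU_0)=\sum_i\sigma_i\sin\theta(\sigma_i)$, summed over the singular values of $C$.

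If $\sigma\in[2a,1]$, then $\sigma e^{-w}\in[a,1]$ throughout the integral. Lemma 2.4 then gives $|\theta(\sigma)-\pi/2|\le5/\Phi$. Moreover, $C$ has at most $d$ nonzero singular values, and their sum is at most $1/2$. Thus
$$\|C\|_*-\operatorname{tr}(\Pi_1KU_0)\le\frac5{2\Phi}+4ad\le\frac7\Phi .$$
It follows that $c_0\le W^2+14/\Phi\le W^2+7\varepsilon\beta$. Parts 1 and 2 give $c_\delta\le c_0+8r\delta\beta$. ∎

## 5 Two Dampings

### 5.1 Damping Only the Mismatch

Let $R_X=(\Sigma_X+\lambda I)^{-1/2}$, and define $R_Y$ likewise. Set
$$\bar X=\begin{pmatrix}\Sigma_XR_X\\\sqrt\lambda\,XR_X\end{pmatrix},\qquad\bar Y=\begin{pmatrix}\Sigma_YR_Y\\\sqrt\lambda\,YR_Y\end{pmatrix},\qquad E=\bar X-\bar Y,$$
$$\Gamma=I_2\otimes(EE^\top+\lambda I),\qquad F=I_2\otimes\begin{pmatrix}E&\sqrt\lambda I\end{pmatrix}.$$

**Theorem 5.1.** *In the black-box model, this is a $\beta$-damping with $\beta=34(W^2+\lambda d)$.*

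*Proof.* **Properties 1 and 2.** We have $\bar X^\top\bar X=(\Sigma_X^2+\lambda\Sigma_X)(\Sigma_X+\lambda I)^{-1}=\Sigma_X$.

Apply Lemma 2.4 on $[\sqrt\lambda,\sqrt2]$, with a parameter $L'$ equal to a large multiple of $\ln\Phi$, to obtain nodes $\nu_k'$. Up to negligible error,
$$R_X=\frac2{\pi L'}\sum_k\nu_k'\big(\Sigma_X+(\lambda+\nu_k'^2)I\big)^{-1}.$$
So $R_X$ has cost 1. The same holds for $Y$, and property 2 follows.

**Property 3.** The inequality of Araki and Yamagami [2] states that
$$\|(A^\top A)^{1/2}-(B^\top B)^{1/2}\|_F\le\sqrt2\,\|A-B\|_F .$$
Together with (1.1), it gives $\|\Sigma_X^{1/2}-\Sigma_Y^{1/2}\|_F\le\sqrt2\,W$.

For each eigenvalue $s$ of $\Sigma_X$,
$$\Big(\sqrt s-\frac s{\sqrt{s+\lambda}}\Big)^2\le s-\frac{s^2}{s+\lambda}=\frac{\lambda s}{s+\lambda}\le\lambda .\tag{5.1}$$
So $\bar X$ is within Frobenius distance $\sqrt{2\lambda d}$ of $\Sigma_X^{1/2}$ padded with zero rows, and likewise for $\bar Y$. Hence $\|E\|_F^2\le4W^2+16\lambda d$. As $K$ has rank at most $2d$,
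$$\|\Pi_K\Gamma\|_*\le2\|E\|_F^2+2\lambda d\le\beta .$$

**Property 4.** Let $G=tI+\delta\Gamma+sK$ with $s=\pm1$. Define
$$P_0=I_2\otimes\big(\bar X\bar X^\top+\bar Y\bar Y^\top+(\lambda+t)I\big).$$
We first show that the singular values of $P_0^{-1/2}GP_0^{-1/2}$ lie in $[\delta/3,3]$.

For the upper bound, $tI+\delta\Gamma\preceq2P_0$, and Cauchy–Schwarz gives $|\langle w,Kz\rangle|\le\|w\|_{P_0}\|z\|_{P_0}$ for all $w,z$.

For the lower bound, write $z=(g,h)$ and $z'=(h,-g)$. Then $\langle z',(I_2\otimes S)z\rangle=0$ for every symmetric $S$. Also $\langle z,Kz\rangle=0$, while
$$\langle z',Kz\rangle=\sum_{v\in\{g,h\}}\langle\bar X^\top v,\bar Y^\top v\rangle=\frac12\sum_{v\in\{g,h\}}\Big(\|\bar X^\top v\|^2+\|\bar Y^\top v\|^2-\|E^\top v\|^2\Big).$$
The damping is chosen to cancel the negative term. Indeed, with $w=z+s\delta z'$,
$$\begin{aligned}\langle w,Gz\rangle&=t\|z\|^2+\delta\langle z,\Gamma z\rangle+\delta\langle z',Kz\rangle\\&=(t+\delta\lambda)\|z\|^2+\frac\delta2\sum_{v\in\{g,h\}}\Big(\|\bar X^\top v\|^2+\|\bar Y^\top v\|^2+\|E^\top v\|^2\Big)\ \ge\ \frac\delta2\|z\|_{P_0}^2 .\end{aligned}$$
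Since $\|w\|_{P_0}=\sqrt{1+\delta^2}\,\|z\|_{P_0}$, we get $\|P_0^{-1/2}Gz\|\ge\frac\delta3\|z\|_{P_0}$, as claimed.

Next we replace $P_0$ by
$$P=I_2\otimes\begin{pmatrix}\Sigma_X+\Sigma_Y+(\lambda+t)I_d&0\\0&(\lambda+t)I_n\end{pmatrix},$$
whose inverse takes two ridge calls on the pooled data. For $v=(v_1,v_2)\in\mathbb R^d\times\mathbb R^n$, we have
$$\bar X^\top v=\Sigma_XR_Xv_1+\sqrt\lambda R_XX^\top v_2 .$$
The last term has norm at most $\sqrt\lambda\|v_2\|$. Using (5.1),
$$\|\bar X^\top v\|^2\le2v_1^\top\Sigma_Xv_1+2\lambda\|v\|^2,\qquad v_1^\top\Sigma_Xv_1\le2\|\bar X^\top v\|^2+2\lambda\|v\|^2 .$$
Adding the same inequalities for $Y$ gives $P/5\preceq P_0\preceq5P$. So the singular values of $P^{-1/2}GP^{-1/2}$ lie in $[\delta/15,15]$. Lemma 2.3(2) shows that $G^{-1}$ has cost $1/\delta$. ∎

### 5.2 Arbitrary Sparsity Patterns

On sparse data, the time in Lemma 2.2 for a scalar ridge parameter can be dominated by a few large, dense columns. Our second damping avoids this. Take $\bar X=X$ and $\bar Y=Y$, and set
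$$Z=\begin{pmatrix}X&0\\0&Y\end{pmatrix},\qquad D=\operatorname{diag}(ZZ^\top),\qquad\Gamma=ZZ^\top+D,\qquad F=\begin{pmatrix}Z&D^{1/2}\end{pmatrix}.$$

**Theorem 5.2.** *In the explicit model, this is a 2-damping.*

*Proof.* Properties 1 and 2 are immediate, and $\|\Pi_K\Gamma\|_*\le\operatorname{tr}\Gamma=2$.

Let $P=tI+\delta\Gamma$. Apply Lemma 2.2 to $P/\delta$, with $Z^\top$ in place of $Z$ and $\Lambda=D+(t/\delta)I$. Each ratio of diagonal entries is at most 2, so $P^{-1}$ has cost 1.

Next,
$$|\langle w,Kz\rangle|\le\|Z^\top w\|\,\|Z^\top z\|\le\delta^{-1}\|w\|_P\|z\|_P .$$
So $P^{-1/2}(P\pm K)P^{-1/2}$ is the identity plus a skew-symmetric matrix of norm at most $1/\delta$. Its singular values lie in $[1,2/\delta]$, and Lemma 2.3(2) gives property 4. ∎

## 6 Algorithms and Main Theorems

### 6.1 Pseudocode

In the black-box model we use the damping of Theorem 5.1 and $\Lambda=\lambda I$. In the explicit model we use the damping of Theorem 5.2, with $\lambda=1/d$ and $\Lambda=\operatorname{diag}(\Sigma_X)+I/d$. Put $\ell=\lceil\log_2(r/\varepsilon)\rceil$ and $\delta_i=2^{-i}$.

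**Algorithm 1** `Transport`$(x)$

1. Compute $g$ from $x$ by Lemma 3.3.
2. Draw $g'\sim\mathcal N(0,I_p)$ and set $z_0=(g,g')$.
3. Run (4.1) with $\delta=\delta_\ell$, and let $h$ be the second half of $z_{2r}$.
4. Return $\bar Y^\top h$.

**Algorithm 2** `Distance`

1. Define the following matrices, without forming them:
$$M_0=\Sigma_X+\Sigma_Y-\bar Y^\top(U_1)_{21}\bar X-\bar X^\top(U_1)_{21}^\top\bar Y,$$
$$M_i=-2\,\Pi_1K\,(U_{\delta_i}-U_{\delta_{i-1}}),\qquad i=1,\dots,\ell .$$
2. For $i=0,\dots,\ell$, estimate $\operatorname{tr}M_i$ by Lemma 2.5 with $k_i=\lceil r(\ell+1)\delta_i/\varepsilon\rceil$.
3. Return the sum of the estimates.

### 6.2 Main Theorems

We state the results for general $\tau$. Both algorithms are run with $\varepsilon$ divided by an absolute constant. The proofs are in Appendix C.

**Theorem 6.1** (black-box). *Let $\lambda\in(0,\tau]$, $\varepsilon\in(0,\frac12]$ and $\eta=\varepsilon(W^2+\lambda d)$.*

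- *`Distance` returns an $\eta$-estimate with high probability. It uses $\widetilde O(1/\varepsilon)$ ridge calls and matrix-vector products, and $\widetilde O((n+d)/\varepsilon^2)$ further operations.*
- *`Transport` is an $\eta$-transport. Each point takes $\widetilde O(1/\varepsilon)$ ridge calls and matrix-vector products, and $\widetilde O((n+d)/\varepsilon)$ further operations.*

*Every ridge parameter is at least $\lambda$. The hidden factors are polylogarithmic in $nd\tau/(\varepsilon\lambda)$.*

**Theorem 6.2** (input sparsity). *For all $X,Y$ and $\varepsilon\in(0,\frac12]$, an $\varepsilon\tau$-estimate can be computed with high probability in expected time $\widetilde O(N/\varepsilon+(n+d)/\varepsilon^2)$. An $\varepsilon\tau$-transport can be applied in expected time $\widetilde O(N/\varepsilon)$ per point. The hidden factors are polylogarithmic in $nd/\varepsilon$.*

**Corollary 6.3.** *The following hold with high probability, with running times in expectation.*

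1. *If $W>0$, then $\widetilde O(1/\varepsilon)$ ridge calls and matrix-vector products give a $(1\pm\varepsilon)$-multiplicative estimate of $W^2$. The same number applies an $\varepsilon W^2$-transport. No bound on $W$ is needed in advance, and all ridge parameters are at least $W^2/(4d)$. The hidden factors are polylogarithmic in $nd\kappa/\varepsilon$.*
2. *For dense data, both tasks take time $\widetilde O(nd/\varepsilon)$ with error $\varepsilon\tau$, and time $\widetilde O(\kappa nd/\varepsilon)$ with error $\varepsilon W^2$.*
3. *If only the two $d\times d$ covariance matrices are given, an $\varepsilon\tau$-estimate takes time $\widetilde O(d^2/\varepsilon^2)$.*

*Remark* 6.4. Centering turns a sparse data matrix into a sparse matrix plus a rank-one matrix. This changes neither the cost of a matrix-vector product nor the bound of Lemma 2.2 (see its proof). So $N$ in Theorem 6.2 may count the nonzero entries before centering.

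## 7 Optimality of the Number of Calls

**Theorem 7.1.** *Let $\varepsilon<1/16$. Consider any randomized adaptive algorithm that accesses $X,Y$ only through matrix-vector products and exact ridge calls with arbitrary positive parameters. Suppose it returns a $(1\pm\varepsilon)$-multiplicative estimate of $W^2$ with probability at least $2/3$ on every input. Then its worst-case number of queries is $\Omega(1/\varepsilon)$. This holds with $n,d=O(1/\varepsilon)$, even when $\tau$ is known and $W^2\ge\tau/4$.*

Since $W^2\ge\tau/4$ on these inputs, the bound also applies to additive error. It concerns the number of queries, and is not a lower bound on time in the explicit model. The proof is in Appendix D.

## 8 Conclusion

- Estimating the Wasserstein distance between two Gaussians to relative error $\varepsilon$ takes $\widetilde\Theta(1/\varepsilon)$ ridge regressions and matrix-vector products.
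- A near-optimal transport can be applied with $\widetilde O(1/\varepsilon)$ such calls per point.
- When error is measured against the total variance, both tasks take nearly input-sparsity time on every input.

# Appendix

## A Appendix for Section 2

*Proof of Lemma 2.2.* Let $\rho^{-1}=\sum_iP_{ii}/\Lambda_{ii}$. To solve $Pv=u$, start from $v=0$. Repeatedly pick $i$ with probability $\rho P_{ii}/\Lambda_{ii}$ and add $(u-Pv)_i/P_{ii}$ to $v_i$.

For $e=v-P^{-1}u$, a step decreases $\|e\|_P^2$ by $(Pe)_i^2/P_{ii}$. The expected decrease is $\rho\,e^\top P\Lambda^{-1}Pe$, which is at least $\rho\|e\|_P^2$ because $\Lambda\preceq P$. By Markov's inequality, $O(\rho^{-1}\log\Phi)$ steps suffice. If we maintain $Zv$, a step at $i$ takes time $O(\operatorname{nnz}(z_i)+1)$. Averaging over $i$ gives the bound.

If $Z=Z_0-ab^\top$, precompute $Z_0^\top a$ and $\|a\|^2$, and maintain $Z_0v$, $b^\top v$ and $a^\top Z_0v$. A step then touches only column $i$ of $Z_0$ and $O(1)$ scalars. ∎

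*Proof of Lemma 2.3.* We use the following case of [1, Theorem 6.4]. Let $H$ be symmetric with $\|H\|\le1$. Suppose each product $Hv$ is computed with error at most $\zeta\|v\|$, where $\zeta\le1/(4k(k+1))$. Then Clenshaw's backward recurrence computes $\sum_{j\le k}c_j\mathcal T_j(H)u$ from $O(k)$ products, with error $O(\zeta k^3\max_j|c_j|\,\|u\|)$. Here $\mathcal T_j$ is the $j$-th Chebyshev polynomial.

For part 1 we may assume $b\ge2a$. Let $q=(\sqrt b-\sqrt a)/(\sqrt b+\sqrt a)$. The Poisson kernel gives, for $x\in[a,b]$,
$$\frac1x=\frac1{\sqrt{ab}}\Big(1+2\sum_{j\ge1}q^j\,\mathcal T_j\Big(\frac{b+a-2x}{b-a}\Big)\Big).$$
Truncation at degree $O(\sqrt{b/a}\log\Phi)$ leaves a negligible error.

Run the recurrence with $P^{-1}S$ in place of $x$. Multiplying every iterate by $P^{1/2}$ turns it into the recurrence for the symmetric matrix $P^{-1/2}SP^{-1/2}$, whose spectrum lies in $[a,b]$. This change of coordinates inflates errors only polynomially, so the cited theorem applies. Finally, $S^{-1}=(P^{-1}S)^{-1}P^{-1}$.

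For part 2, the matrix $S=G^\top P^{-1}G$ has cost 1 and satisfies $a^2P\preceq S\preceq b^2P$. Apply part 1 and use $G^{-1}=S^{-1}G^\top P^{-1}$. ∎

*Proof of Lemma 2.4.* The $k$-th summand is $\operatorname{sech}(\ln(\sigma/\nu_k))$. The Fourier transform of $\operatorname{sech}$ at frequency $w$ is $\pi\operatorname{sech}(\pi w/2)$. By Poisson summation, the normalized sum over all $k\in\mathbb Z$ differs from 1 by at most
$$2\sum_{m\ge1}\operatorname{sech}(\pi^2mL)\le e^{-L}.$$
We have $\nu_1\le\sigma e^{-L}$ and $\nu_r\ge\sigma e^L$. So each of the two omitted tails contributes at most $\frac1{\pi L}\sum_{i\ge1}2e^{-L-i/L}\le\frac2\pi e^{-L}$. ∎

*Proof of Lemma 2.5.* We include the argument to cover nonsymmetric matrices and inexact products. If $2k+1$ exceeds the order of $M$, read off the diagonal using the standard basis. Otherwise draw a Gaussian matrix $S$ with $2k+1$ columns. Compute $B\approx MS$ and an orthonormal basis $Q$ of its range. With fresh standard Gaussian vectors $g_i$, return
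$$\operatorname{tr}(Q^\top MQ)+\frac1k\sum_{i=1}^kg_i^\top(I-QQ^\top)Mg_i .$$
Given $Q$, this has mean $\operatorname{tr}M$ and variance at most $2\|(I-QQ^\top)M\|_F^2/k$. Inexact products in this expression change it negligibly.

Let $V$ contain the top $k$ right singular vectors of $M$. Put $M'=M(I-VV^\top)$ and $H=(V^\top S)^\dagger$. Comparing $M$ with $BHV^\top$, whose columns lie in the range of $Q$, gives
$$\|(I-QQ^\top)M\|_F\le\|M'\|_F+\|M'SH\|_F+\|B-MS\|_F\|H\|_F .$$
The mean of the inverse Wishart distribution gives $\mathbb E\|H\|_F^2=1$ (see [13]). Since $M'S$ is independent of $H$, we get $\mathbb E\|M'SH\|_F^2=\|M'\|_F^2\le\|M\|_*^2/k$.

The inequalities of Markov and Chebyshev now give the claimed error with probability $0.9$. Take the median of $O(\log\Phi)$ runs. ∎

## B Proof of Lemma 3.3

Let
$$\hat X=\begin{pmatrix}\bar X\\\varepsilon\Lambda^{1/2}\end{pmatrix},\qquad S=\hat X^\top\hat X=\Sigma_X+\varepsilon^2\Lambda .$$
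With independent standard Gaussian vectors $\xi,\xi'$, set
$$x'=x+\varepsilon\Lambda^{1/2}\xi,\qquad\hat g=\hat XS^{-1}x'+(I-\hat XS^{-1}\hat X^\top)\xi' .$$
Then $x'\sim\mathcal N(0,S)$. Since $\hat XS^{-1}\hat X^\top$ is an orthogonal projector, $\hat g\sim\mathcal N(0,I)$. Also $\hat X^\top\hat g=x'$.

Split $\hat g=(g,\tilde g)$ with $g\in\mathbb R^p$. Then $x-\bar X^\top g=\varepsilon\Lambda^{1/2}(\tilde g-\xi)$, whose expected squared norm is at most $4\varepsilon^2\operatorname{tr}\Lambda$. Finally, $\varepsilon^2(\Sigma_X+\Lambda)\preceq S\preceq\Sigma_X+\Lambda$, so $S^{-1}$ has cost $1/\varepsilon$ by Lemma 2.3(1). ∎

## C Appendix for Section 6

### C.1 Proof of Theorems 6.1 and 6.2

In both models $\operatorname{tr}\Lambda\le\beta$. The matrix $(\Sigma_X+\Lambda)^{-1}$ has cost 1, by a ridge call in the black-box model and by Lemma 2.2 in the explicit model.

We show that both algorithms have error $O(\varepsilon(W^2+\beta))$ and use $\widetilde O(1/\varepsilon)$ units. The theorems then follow from $\beta=34(W^2+\lambda d)$ and $\beta=2$ respectively, since $W^2\le1$.

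**Cost of the recurrence.** By Definition 3.2, each $V_j$ and each noise matrix in (4.1) has cost $1/\delta$. Transposing $G_j$ only flips the sign of $K$. The $V_j$ are contractions, so they do not amplify earlier errors. Hence $U_\delta$, $U_\delta^\top$ and the whole recurrence have cost $1/\delta$.

**Transport.** Since $\delta_\ell\le\varepsilon/r$, Theorem 4.1 gives
$$W^2\le c_{\delta_\ell}\le W^2+15\varepsilon\beta .\tag{C.1}$$
By Lemma 3.3, $z_0$ is standard Gaussian, so the output $y$ has law $\mathcal N(0,\Sigma_Y)$. Moreover,
$$\mathbb E\|x-y\|^2\le(1+\varepsilon)c_{\delta_\ell}+(1+1/\varepsilon)\cdot4\varepsilon^2\operatorname{tr}\Lambda\le W^2+O(\varepsilon(W^2+\beta)).$$
The work is $\widetilde O(1/\varepsilon+1/\delta_\ell)=\widetilde O(1/\varepsilon)$ units.

**Distance.** The matrix $M_0$ is the covariance of $\bar X^\top g-\bar Y^\top h$ at $\delta=1$. It is therefore positive semidefinite, and
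$$\|M_0\|_*=\operatorname{tr}M_0=c_1=O(r(W^2+\beta)).$$
For $i\ge1$, Theorem 4.1 gives
$$\operatorname{tr}M_i=c_{\delta_i}-c_{\delta_{i-1}},\qquad\|M_i\|_*\le8r(\delta_i+\delta_{i-1})\beta=24r\delta_i\beta .$$

The traces sum to $c_{\delta_\ell}$. By Lemma 2.5 and the choice of $k_i$, each is estimated within $O(\varepsilon(W^2+\beta)/(\ell+1))$. Negligible terms are absorbed because $\beta\ge\lambda$. With (C.1), the total error is $O(\varepsilon(W^2+\beta))$.

Level $i$ uses $\widetilde O(k_i/\delta_i)=\widetilde O(1/\varepsilon)$ units and $\widetilde O((n+d)/\varepsilon^2)$ further operations. There are $O(\log\Phi)$ levels. ∎

### C.2 Proof of Corollary 6.3

**Part 1.** Run `Distance` with accuracy $1/4$ for $\lambda=1/d,\ 1/(2d),\ 1/(4d),\dots$, and stop once the estimate is at least $\lambda d$. Each run has error at most $(W^2+\lambda d)/4$. The failure probabilities can be made to decrease geometrically.

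Stopping implies $\lambda d\le\frac53W^2$, and the search must stop once $\lambda d\le W^2/2$. Since $W^2\le1$, the final value satisfies
$$W^2/4\le\lambda d\le\tfrac53W^2 .$$
Apply Theorem 6.1 with this $\lambda$ and accuracy $\varepsilon/3$.

**Part 2.** For $\mu\ge1/d$, Lemma 2.2 with $\Lambda=\mu I$ implements a ridge call in time $\widetilde O(nd)$, because $\sum_iP_{ii}/\mu\le2d$. For $\mu<1/d$ we have
$$\mu d\,(\Sigma+I/d)\preceq\Sigma+\mu I\preceq\Sigma+I/d .$$
So Lemma 2.3(1) gives time $\widetilde O(nd/\sqrt{\mu d})$. This is $\widetilde O(\kappa nd)$ for the calls in part 1. The additive bound comes from Theorem 6.2.

It remains to absorb the term $(n+d)/\varepsilon^2$. It is $O(nd/\varepsilon)$ when $1/\varepsilon\le\min(n,d)$. Otherwise, direct evaluation of (1.1) takes time $\widetilde O(nd\min(n,d))\le\widetilde O(nd/\varepsilon)$.

**Part 3.** Given covariances $\Sigma_1,\Sigma_2$ of total trace 1, define
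$$X=(\Sigma_1+\varepsilon^2I/d)^{1/2},\qquad Y=(\Sigma_2+\varepsilon^2I/d)^{1/2}.$$
This changes $W$ by at most $2\varepsilon$, and hence $W^2$ by $O(\varepsilon)$.

Coordinate descent on an explicit matrix $P$ takes time $O(d)$ per step if we maintain $Pv$. So the bounds of part 2 hold with $n=d$. By Lemma 2.4, $X$ equals $X^2$ times a combination of $\widetilde O(1)$ inverses $(\Sigma_1+\mu I)^{-1}$ with $\mu\ge\varepsilon^2/d$, up to negligible error. A product with $X$ or $Y$ therefore takes time $\widetilde O(d^2/\varepsilon)$. The proof of Theorem 6.1 needs these products only up to negligible error. Apply it with $\lambda=1/d$. ∎

## D Proof of Theorem 7.1

Let $p\ge16$ be the largest even integer below $1/\varepsilon$. Let $\Pi$ be a uniformly random orthogonal projector in $\mathbb R^p$ of rank $m\in\{p/2,\ p/2+1\}$. Set
$$X=\tfrac1{\sqrt2}\begin{pmatrix}I&I\end{pmatrix},\qquad Y=\tfrac1{\sqrt2}\begin{pmatrix}I&2\Pi-I\end{pmatrix}.$$
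Then $\tau=2p$ and $XY^\top=\Pi$. So $W^2=2p-2m$ is either $p$ or $p-2$, and a $(1\pm\varepsilon)$-multiplicative estimate determines $m$.

Every matrix the algorithm can apply has the form $A_1\otimes\Pi+A_0\otimes(I-\Pi)$, with known $A_0,A_1$ of size at most $2\times2$. Each query can thus be simulated by two products with $\Pi$. It suffices to show that determining $m$ needs $\Omega(p)$ such products. Fix the algorithm's randomness, and suppose it makes $q\le p/4$ of them.

After queries $v_1,\dots,v_i$, let $\mathcal V_i$ be the span of the queries and their answers. This space is invariant under $\Pi$, and $\Pi$ is known on it. We may therefore assume that $v_{i+1}$ is a unit vector orthogonal to $\mathcal V_i$.

We claim that, given the transcript, $\mathcal V_i^\perp$ has dimension $p-2i$ and the restriction of $\Pi$ to it is a uniform projector of rank $m-i$. Assume this for $i$. Then
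$$\Pi v_{i+1}=b\,v_{i+1}+\sqrt{b(1-b)}\;w,\qquad b\sim\operatorname{Beta}\Big(\frac{m-i}2,\frac{p-m-i}2\Big).$$
By invariance under rotations fixing $v_{i+1}$, the vector $w$ is independent of $b$ and uniform among unit vectors orthogonal to $\mathcal V_i$ and $v_{i+1}$. Almost surely $0<b<1$, so $\Pi$ has rank one on the span of $v_{i+1}$ and $w$. Invariance under rotations fixing both vectors gives the claim for $i+1$.

Only the law of $b$ depends on $m$. The two candidates are $\operatorname{Beta}(\alpha,\alpha)$ and $\operatorname{Beta}(\alpha+\frac12,\alpha-\frac12)$, with $\alpha\ge p/8\ge2$. Their density ratio is proportional to $\sqrt{b/(1-b)}$. Under the first law, $\ln(b/(1-b))$ has mean zero. So the Kullback–Leibler divergence of the first law from the second is
$$\ln\mathbb E\sqrt{\frac b{1-b}}\ \le\ \frac12\ln\mathbb E\frac b{1-b}\ =\ \frac12\ln\frac\alpha{\alpha-1}\ \le\ \frac8p .$$

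By the chain rule, the two transcript distributions have divergence at most $8q/p$. Success with probability $2/3$ requires total variation distance at least $1/3$. Pinsker's inequality then gives $8q/p\ge2/9$, that is, $q\ge p/36$. ∎
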